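\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\eps{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\medskip\noindent{\footnotesize\bf #1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Geo}{Geo}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[A capacity threshold for networks with reservation]{A capacity threshold for the mean-field approximation of stochastic networks with reservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

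\begin{document}

\begin{abstract}
Fricker and Mohamed obtained the mean-field limit of a car-sharing network with $N$ stations of fixed capacity $K$, in which users reserve both a car and a parking space. We let $K$ tend to infinity with $N$ at an arbitrary speed, with demand and fleet per station proportional to $K$. In this regime we determine exactly when the mean-field equilibrium gives the stationary proportions of empty and full stations. It always does if $K=o(N)$. This condition is also necessary when the demand exceeds what a station can serve and the fleet size maximizes the number of trips. Near that fleet size, if $K$ is of order $N$, the stations are not asymptotically independent: they are driven by a common one-dimensional diffusion, which we identify. If $K\gg N$, the whole network alternates between a shortage of cars and a shortage of parking spaces, and the mean-field equilibrium cannot describe both.
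\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
This paper asks how large the stations of a car-sharing network can be before its mean-field description breaks down. Users are turned away by empty stations and by full stations. The mean-field approximation treats the proportions of such stations as deterministic, and computes them from a fixed point equation for a single station. Each proportion is an average over all stations, so one might expect this to be correct whenever the stations are numerous, whatever their size. We show that this is false when both the car and the parking space are reserved, and that it fails at the fleet size an operator would choose.

\subsection{Double reservation model}
The model is that of Fricker and Mohamed \cite{FM}. There are $N$ stations with $K$ spaces each, and $M=sN$ cars. Requests arrive at each station at rate $\lambda$, with a uniformly chosen destination. A request is accepted if the origin has an available car and the destination has a free space, and both are then held for the user. The car leaves after an exponential time with parameter $\nu$, and the trip lasts an exponential time with parameter $\mu$.

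For fixed $K$, $\lambda$, $\nu$ and $\mu$, Theorem~2 of \cite{FM} states that, on bounded time intervals, the empirical distribution of the stations has a deterministic limit and the stations become independent. Theorem~3 of \cite{FM} gives the equilibrium of this limit, and its uniqueness for large $\nu$.

\subsection{Discussion of the scaling}\mbox{}

{\bf Large stations}: Throughout the paper $\nu,\mu>0$ are fixed and arbitrary, while $K$, $\lambda$ and $s$ depend on $N$. As $N\to\infty$, we assume that
\begin{equation}\label{scaling}
K\to\infty,\qquad \lambda/K\to c\in(0,\infty),\qquad s/K\to\sigma\in(0,1).
\end{equation}
This is the usual scaling for loss networks \cite{HK}. No relation between $K$ and $N$ is imposed. The steady state for bounded $K$ is not studied here.

{\bf Overload}: The number of trips is limited by the demand, by the spaces and by the cars. We will see that the number of trips per station and per unit of time is equivalent to $\theta K$, and that the fraction of accepted requests tends to $\rho$, where
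\begin{equation}\label{theta}
\theta=\min\Big(c,\ \nu(1-\sigma),\ \frac{\nu\mu}{\nu+\mu}\,\sigma\Big),\qquad \rho=\frac{\theta}{c}.
\end{equation}
The network is called \emph{overloaded} if $\rho<1$.

{\bf Fleet size}: The last two terms of the minimum are both equal to $\theta_*$ when $\sigma=\sigma_*$, where
\[
\sigma_*=\frac{\nu+\mu}{\nu+2\mu},\qquad \theta_*=\frac{\nu\mu}{\nu+2\mu}.
\]
If $c>\theta_*$, the network is overloaded for every $\sigma$, and $\sigma_*$ is the only maximizer of $\theta$.

\subsection{Main results and contribution}
\subsubsection{The range of the mean-field approximation}
Under \eqref{scaling}, Theorem~\ref{range} shows that the mean-field equilibrium gives the stationary proportions of empty and full stations, with an error tending to $0$ in probability, if and only if
\begin{equation}\label{criterion}
\rho=1\qquad\text{or}\qquad \frac KN=o\big(1+(s-\sigma_*K)^2\big).
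\end{equation}
Thus the equilibrium of \cite{FM} describes the steady state of the finite network for all $K\to\infty$ with $K=o(N)$, and for all $\nu$. This range cannot be enlarged. If $c>\theta_*$ and the fleet size maximizes the number of trips, then \eqref{criterion} is equivalent to $K=o(N)$ (Corollary~\ref{optimal}).

The effect is already visible below the threshold. No deterministic approximation of the average numbers of available cars and of free spaces has a root mean square error of smaller order than $\sqrt{K/N}$ (Propositions~\ref{exact} and~\ref{fluid}), even when both averages are of order one.

\subsubsection{The limit beyond the threshold}
Let $x$ be the number of available cars minus the number of free spaces, divided by $N$. Suppose that $c>\theta_*$, that $K/N\to\kappa\in(0,\infty)$ and that $(\nu+2\mu)(s-\sigma_*K)\to\beta\in\R$. By Theorem~\ref{diffusion}, the stationary process $(x(t))$ converges to a solution of
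\[
d\xi(t)=\big(\beta-\mu\xi(t)+\nu\bar h(\xi(t))\big)dt+\sqrt{2\theta_*\kappa}\,dB(t),
\]
where $\bar h$ is explicit and $B$ is a Brownian motion. The empirical distribution of available cars and free spaces is asymptotically a product of two geometric laws, whose parameters are functions of $\xi(t)$. A common noise therefore appears, although all the clocks in the model are independent. When $K/N\to\infty$, only two regimes remain.

For example, take $\nu=\mu=1$, $\lambda=4K/3$ and $s=(2K-1)/3$. In the limit, the mean-field equilibrium says that half of the stations are empty and half are full (reservations allow a station to be both). This is correct if $K=o(N)$. If $K/N\to\infty$, then with limiting probability $2-\sqrt2$ almost no station is empty and three quarters are full. With the remaining probability, three quarters are empty and almost none is full.

\subsubsection{The method}
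No formula is available for the invariant distribution of the finite network, and the Gr\"onwall constants of the usual mean-field argument grow exponentially with $K$. The main tool is a contraction estimate between two stations. In an overloaded network it shows that their states differ by $O(\sqrt K)$, however the rest of the network fluctuates. Stationary identities then rule out the accumulation of cars or spaces in a few stations, and an averaging argument reduces the dynamics to the single variable $x$.

\subsection{Related works}
Mean-field models of reservation were introduced in \cite{BF,BFM}, and \cite{FM} is the closest work. Fayolle and Fricker \cite{FF} prove convergence to equilibrium for the limiting equation when only the space is reserved, $K=\infty$ and the rates are fixed. For vehicle-sharing networks with a product-form invariant measure and bounded or infinite capacities, Fricker and Tibi \cite{FT} prove asymptotic independence in steady state. Capacities proportional to $N$ appear in the free-floating model of Fricker, Mohamed and Rigonat \cite{FMR}, where the shared cars occupy a negligible part of the spaces. Atar \cite{Atar} obtains propagation of chaos in a joint heavy-traffic and many-station limit of Jackson networks. We know of no earlier result on the joint limit in $K$ and $N$ for the model of \cite{FM}.

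Several ideas are borrowed. When a service consumes one item from each of two buffers, it cannot control their difference; this observation is due to Harrison \cite{Harrison}. The separation of time scales follows Hunt and Kurtz \cite{HK}. Combining a state space collapse with stationary drift identities is the approach of Eryilmaz and Srikant \cite{ES}. Lemma~\ref{contraction} is in the spirit of Hajnal's contraction for products of stochastic matrices \cite{Hajnal}. The $\ell^1$ argument in Proposition~\ref{averaging} uses the link between monotonicity, conservation and contraction \cite{CT}. The piecewise linear diffusion found for $K\gg N$ has the form known for many-server queues with abandonment \cite{GMR}.

\subsection*{Outline of the paper}
Section~\ref{Smodel} sets the notation and proves a lower bound valid for all parameters. Section~\ref{Sprocess} describes the asymptotic process and states Theorem~\ref{diffusion}. Section~\ref{Scompare} compares the stations, and Section~\ref{Sconv} proves Theorem~\ref{diffusion}. Section~\ref{Sequil} studies the mean-field equilibrium and proves criterion \eqref{criterion}.

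\section{The model}\label{Smodel}
\subsection{Transitions of the Markov process}
Let $X_{i,j}$ be the number of reservations from $i$ to $j$ whose car has not yet left. Station $i$ has $V_i$ available cars and $V^r_i=\sum_jX_{i,j}$ reserved cars. It has $R^r_i=\sum_jX_{j,i}$ spaces held for cars which have not left, $R_i$ spaces held for travelling cars, and $H_i=K-R^r_i-R_i-V_i-V^r_i$ free spaces. It is \emph{empty} if $V_i=0$ and \emph{full} if $H_i=0$. The Markov process $(X_{i,j},R_i,V_i)_{1\le i,j\le N}$ has the following transitions, where $i=j$ is allowed.
\begin{itemize}
\item[-] \emph{Reservation.} At rate $(\lambda/N)\ind{V_i>0,\,H_j>0}$, one unit moves from $V_i$ to $X_{i,j}$.
\item[-] \emph{Pick-up.} At rate $\nu X_{i,j}$, one unit moves from $X_{i,j}$ to $R_j$.
\item[-] \emph{Return.} At rate $\mu R_j$, one unit moves from $R_j$ to $V_j$.
\end{itemize}
Its generator is $\cL$ and its filtration is $(\mathcal F_t)$. Unless otherwise stated, it starts from an arbitrary invariant distribution. The state space is finite, so $\E(\cL f)=0$ for every $f$. We omit the index $N$. Constants $C$ may change from line to line. They do not depend on $N$ or on the initial state, and inequalities involving them hold for $N$ large.

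\subsection{Evolution equations}
Write $\av{Y}=N^{-1}\sum_iY_i$ and define
\begin{gather*}
w=\av{R^r}=\av{V^r},\qquad r=\av{R},\qquad v=\av{V}=s-w-r,\qquad h=\av{H}=K-s-w,\\
p=\av{\ind{V>0}},\qquad q=\av{\ind{H>0}},\qquad x=v-h=2s-K-r,\qquad m=\min(v,h).
\end{gather*}
Note that $h=x^-+m$, where $x^-=\max(-x,0)$. Each space of station $i$ goes round the cycle $H\to R^r\to R\to V\to V^r\to H$. These five moves have respective intensities
\begin{equation}\label{cycle}
\lambda p\ind{H_i>0},\qquad \nu R^r_i,\qquad \mu R_i,\qquad \lambda q\ind{V_i>0},\qquad \nu V^r_i.
\end{equation}
Set
\[
b=(\nu+2\mu)(s-\sigma_*K),\qquad \eps=\sqrt{K/N}.
\]
Averaging over the stations gives
\begin{gather}
\cL w=\lambda pq-\nu w=-\cL h,\qquad \cL r=\nu w-\mu r,\qquad \cL v=\mu r-\lambda pq,\label{drifts}\\
\cL x=\mu r-\nu w=b-\mu x+\nu h.\label{driftx}
\end{gather}
The \emph{throughput} per station is $a=\lambda\E(pq)=\nu\E(w)=\mu\E(r)$.

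The total jump rate is at most $CNK$, and each of the eight quantities $w,r,v,h,p,q,x,m$ jumps by at most $1/N$. Hence, if $u$ is one of them and $f'$ is $L$-Lipschitz,
\begin{equation}\label{taylor}
|\cL(f(u))-f'(u)\cL u|\le CLK/N.
\end{equation}

\subsection{A first lower bound}
\begin{proposition}[Fluctuations of the averages]\label{exact}
For all $N$, $K$, $M$ and $\lambda$, in steady state,
\[
\mu\Var(x)-\nu\Cov(x,h)=\frac aN,\qquad\text{and therefore}\qquad \Var(v)+\Var(h)\ge\frac{a}{2(\nu+\mu)N}.
\]
\end{proposition}
\begin{proof}
The variable $x$ jumps by $1/N$ at rate $N\mu r$ and by $-1/N$ at rate $N\nu w$. Thus
\[
\cL\big((x-\E x)^2\big)=2(x-\E x)(b-\mu x+\nu h)+(\mu r+\nu w)/N,
\]
and the identity follows by taking expectations. Both $\Var(x)$ and $-\Cov(x,h)$ are at most $2(\Var(v)+\Var(h))$.
\end{proof}

\section{The asymptotic process}\label{Sprocess}
\subsection{Heuristic computation}
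Suppose that $\rho<1$ and that $s$ is close to $\sigma_*K$. Each station then receives cars and frees spaces at a rate close to $\theta K$. On the time scale $1/\lambda$, the variables $V_i$ and $H_i$ look like single-server queues with arrival rate $\rho$ and service rates $q$ and $p$. They should relax to geometric laws with parameters $p$ and $q$ such that $pq=\rho$. This leaves one free parameter, which is fixed by $x$. Reservations do not change $x$. By \eqref{driftx}, it is pulled back only at a rate of order $1$, while its noise has a variance of order $K/N$.

This suggests the following definitions. Let $\Geo(p)$ be the law $((1-p)p^k)_{k\ge0}$. For $z\in\R$, let $(\bar p(z),\bar q(z))$ be the unique point of $(\rho,1)^2$ such that
\begin{equation}\label{bars}
\bar p\,\bar q=\rho\quad\text{and}\quad \bar v-\bar h=z,\qquad\text{where}\quad \bar v=\frac{\bar p}{1-\bar p},\quad \bar h=\frac{\bar q}{1-\bar q}.
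\end{equation}
The functions $\bar p$ and $\bar v$ are continuous and strictly increasing, and $\bar h$ is decreasing. It follows that $\bar h$ is $1$-Lipschitz.

\subsection{The limit theorem}
\begin{theorem}[Diffusion limit]\label{diffusion}
Assume \eqref{scaling} with $\sigma=\sigma_*$ and $c>\theta_*$, so that $\rho=\theta_*/c<1$. Let the network be in steady state.

\smallskip\noindent{\rm(a)} If $K/N\to\kappa\in[0,\infty)$ and $b\to\beta\in\R$, then $(x(t))$ converges in distribution to the stationary solution of
\begin{equation}\label{sde1}
d\xi=\big(\beta-\mu\xi+\nu\bar h(\xi)\big)dt+\sqrt{2\theta_*\kappa}\,dB.
\end{equation}
Moreover, the empirical distribution $\Gamma=N^{-1}\sum_i\delta_{(V_i,H_i)}$ satisfies
\begin{equation}\label{geo}
\big\|\Gamma-\Geo(\bar p(x))\otimes\Geo(\bar q(x))\big\|_{TV}\to0\quad\text{in probability.}
\end{equation}

\smallskip\noindent{\rm(b)} If $K/N\to\infty$ and $b/\eps\to\beta\in\R$, then $(x(t)/\eps)$ converges in distribution to the stationary solution of
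\begin{equation}\label{sde2}
d\xi=(\beta-\mu\xi+\nu\xi^-)dt+\sqrt{2\theta_*}\,dB.
\end{equation}
Moreover,
\begin{equation}\label{twophase}
(p,q)-(1,\rho)\ind{x>0}-(\rho,1)\ind{x<0}\to0\quad\text{in probability.}
\end{equation}
\end{theorem}

Both equations have the form $d\xi=F(\xi)dt+\sqrt{2\varsigma}\,dB$, where $F$ is Lipschitz with slope at most $-\mu$. Two solutions driven by the same $B$ approach each other exponentially fast, so the stationary law is unique. If $\varsigma=0$, it is the Dirac mass at the zero of $F$. Otherwise it has a positive density, proportional to $\exp(\varsigma^{-1}\int_0^zF)$. In particular, for \eqref{sde2} with $\beta=0$,
\[
\P(\xi>0)=\frac{\sqrt{\mu+\nu}}{\sqrt\mu+\sqrt{\mu+\nu}}.
\]
In case (a) with $\kappa>0$, and in case (b), the limit of $p$ is therefore not constant. The events that two stations drawn at random are empty have a positive limiting covariance, so asymptotic independence fails. The theorem is proved in Section~\ref{Sconv}.

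\section{Comparison of the stations}\label{Scompare}
Only \eqref{scaling} is assumed in this section.

\subsection{A positive proportion of stations is not full}
\begin{lemma}\label{qzero}
There is $q_0>0$ such that, from any initial state,
\[
\E\int_0^t\ind{q(u)<q_0}du\le C(1/K+t/N).
\]
In steady state, $\P(q<q_0)\le C/N$ and $\E(m\ind{q<q_0})\le C(1+\E m)/N$.
\end{lemma}
\begin{proof}
The variable $q$ increases by $1/N$ at rate $\nu\sum_{i:H_i=0}V^r_i$. The numbers $V^r_i+H_i$ are at most $K$ and their sum is $N(K-s)$, so this rate is at least $\nu N(K-s-Kq)$. The rate at which $q$ decreases is at most $\lambda Nq$. Hence there are $q_0\in(0,1/2)$ and $c_0>0$ such that $\cL q\ge c_0K$ on $\{q\le2q_0\}$. Let $g=(2q_0-q)^+$. By \eqref{taylor} and the bounds on the jumps,
\[
\cL(g^2)\le-2c_0Kg+CK/N,\qquad \cL(mg^2)\le m\cL(g^2)+CK(g+1/N).
\]
Now $g\ge q_0\ind{q<q_0}$. The first inequality gives the integral bound by Dynkin's formula, and gives $\E(g)\le C/N$ in steady state. The second then gives $\E(mg)\le C(1+\E m)/N$.
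\end{proof}

\subsection{A contraction on a cycle}
Fix an integer $\ell\ge5$. Let $T=3\ell$, and let $W_n=[(n-1)\ell+2,\,n\ell-2]$ for $n=1,2,3$. Consider c\`adl\`ag functions $y_1,\dots,y_5$ on $[0,T]$, with indices modulo $5$, such that
\begin{equation}\label{ring}
y_k(t)=y_k(0)+\int_0^t\alpha_k(u)\big(y_{k-1}(u)-y_k(u)\big)du+\cM_k(t),\qquad |\cM_k(t)|\le\omega.
\end{equation}
Here $\alpha_2=\alpha_5=\nu$ and $\alpha_3=\mu$, and the indices $2,3,5$ are called \emph{slow}. The rates $\alpha_1$ and $\alpha_4$ are arbitrary bounded nonnegative measurable functions. An index $k\in\{1,4\}$ is \emph{active} in $W_n$ if $y_{k-1}-y_k$ takes both a nonnegative and a nonpositive value on $W_n$. Let $D(t)=\max_ky_k(t)-\min_ky_k(t)$.

\begin{lemma}[Contraction]\label{contraction}
There are $\gamma\in(0,1)$ and $C_\ell$, depending only on $\nu$, $\mu$ and $\ell$, with the following properties.

{\rm(a)} For $t\le T$, each $y_k(t)$ is within distance $C_\ell\,\omega$ of the interval $[\min_ly_l(0),\max_ly_l(0)]$.

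{\rm(b)} If each of $W_1,W_2,W_3$ has an active index, then $D(T)\le(1-\gamma)D(0)+C_\ell\,\omega$.
\end{lemma}
\begin{proof}
Let $u\le t$. On $[u,t]$, the absolutely continuous function $y_k-\cM_k$ cannot increase while it exceeds $\sup_{[u,t]}y_{k-1}+\omega$. Thus, for every $k$,
\begin{equation}\label{maxp}
y_k(t)\le\max\Big(y_k(u),\ \sup_{[u,t]}y_{k-1}\Big)+2\omega.
\end{equation}
For slow $k$, solving the linear equation for $y_k-\cM_k$ gives
\begin{equation}\label{duhamel}
y_k(t)\le e^{-\alpha_k(t-u)}y_k(u)+\int_u^t\alpha_ke^{-\alpha_k(t-\tau)}y_{k-1}(\tau)d\tau+2\omega.
\end{equation}
By translation, assume that the initial interval is $[0,D]$, with $D=D(0)$. All the hypotheses are invariant under the symmetry $y\mapsto D-y$.

Let $e(t)$ be the supremum of $(y_k-D)^+$ over $[0,t]$ and over slow $k$. The predecessors of $1$ and $4$ are slow, so by \eqref{maxp} all five functions are at most $D+e(t)+2\omega$ on $[0,t]$. Then \eqref{duhamel} gives $e(t)\le2\omega+(\nu+\mu)\int_0^t(e(u)+2\omega)du$. Gr\"onwall's lemma and the symmetry prove (a).

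Say that $k$ is \emph{low from $t$} if $y_k\le(1-\gamma')D+C'\omega$ on $[t,T]$, and \emph{high from $t$} if $y_k\ge\gamma'D-C'\omega$ on $[t,T]$. The constants $\gamma'>0$ and $C'$ depend only on $\nu,\mu,\ell$. They change at each use of the following rules, which are used at most ten times. By (a), \eqref{maxp} and \eqref{duhamel}:
\begin{itemize}
\item[(i)] if $y_k(t)\le D/2$, and either $k$ is slow or $k-1$ is low from $t$, then $k$ is low from $t$;
\item[(ii)] if $k$ is slow and $k-1$ is low from $t$, then $k$ is low from $t+1$;
\item[(iii)] if $k$ is active in $W_n$ and $k-1$ is low from the start of $W_n$, then $k$ is low from the end of $W_n$.
\end{itemize}
The symmetric rules hold for high indices.

Some $k\in\{1,4\}$ is active in two windows $W_n$ and $W_{n'}$, with $n<n'$. Let $k'$ be the other element of $\{1,4\}$. Each of the two arcs of the cycle between $k$ and $k'$ consists of one or two slow indices. By symmetry, assume that $y_{k'+1}(0)\le D/2$. Then $k'+1$ is low from $0$, by (i). Going round the cycle with (ii), and with (iii) in $W_n$, all indices other than $k'$ are low from $n\ell$.

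If $y_{k'}(t)\le D/2$ for some $t\in[n\ell,T]$, then by (i) all five indices are low at time $T$. Otherwise $k'$ is high from $n\ell$. Going round the cycle again, now with $W_{n'}$, all five indices are high from $n'\ell\le T$. In both cases (b) follows, the opposite side being bounded by (a).
\end{proof}

\subsection{Two stations remain close}
Fix two stations $i$ and $j$. Choose $y(0)$ so that the following identity holds at time $0$:
\begin{multline}\label{heights}
(y_1-y_2,\ y_2-y_3,\ y_3-y_4,\ y_4-y_5,\ y_5-y_1)\\
=(R^r_i-R^r_j,\ R_i-R_j,\ V_i-V_j,\ V^r_i-V^r_j,\ H_i-H_j).
\end{multline}
This is possible because the five terms on the right add up to zero. Let $y_k$ increase by one when the $k$-th move in \eqref{cycle} occurs at $i$, and decrease by one when it occurs at $j$. Then \eqref{heights} holds at all times.

The difference $\ind{V_i>0}-\ind{V_j>0}$ equals $V_i-V_j$ times a number in $[0,1]$, and the same is true for $H$. So \eqref{ring} holds, and each $\cM_k$ is a difference of two compensated counting processes with intensities at most $CK$. Let $\omega_{ij}=\max_k\sup_{[0,T]}|\cM_k|$. By the Burkholder--Davis--Gundy inequality,
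\begin{equation}\label{noise}
\E(\omega_{ij}^4\mid\mathcal F_0)\le C\ell^2K^2.
\end{equation}
The oscillation $D_{ij}=\max_ky_k-\min_ky_k$ is a function of the current states of the two stations. It dominates the absolute value of each difference in \eqref{heights}. It is at most $K$, because $y_k-y_l$ is a sum of coordinates of station $i$ minus the same sum for station $j$. Put $\bar D=N^{-2}\sum_{i,j}D_{ij}$.

\begin{proposition}[Closeness of the stations]\label{close}\mbox{}

{\rm(a)} If $\rho<1$, then $\E(D_{ij}^4)\le CK^2$ for all $i,j$. Consequently $\E\av{(Y-\av Y)^4}\le CK^2$ for each $Y\in\{R^r,R,V,V^r,H\}$.

{\rm(b)} For every $\rho\le 1$, $\E\big(m(1-pq)\big)=o(K)$.
\end{proposition}
\begin{proof}\mbox{}

\step{STEP 1: REJECTED REQUESTS FORCE CONTRACTION.}
Let $I(W)=\int_Wq(1-pq)\,du$ and define the events
\[
A=\{\lambda I(W_n)\ge4K\text{ for }n=1,2,3\},\qquad
G_i=\Big\{\frac{2C_\ell+2}{N}\sum_{l}\omega_{il}<K\Big\}.
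\]
For fixed $\ell$, \eqref{noise} gives $\P(G_i^c\mid\mathcal F_0)=O(K^{-1/2})$. Note that
\begin{equation}\label{idle}
q(1-pq)\le q(1-p)+p(1-q).
\end{equation}
On $A$, for each $n$, one of $\lambda\int_{W_n}q(1-p)$ and $\lambda\int_{W_n}p(1-q)$ is therefore at least $2K$.

Suppose that it is the first one, and that $V_i>0$ throughout $W_n$. For the pair $(i,l)$, the increment of $y_4-\cM_4$ over $W_n$ is then $\lambda\int_{W_n}q\ind{V_l=0}$. By Lemma~\ref{contraction}(a), it is at most $K+(2C_\ell+2)\omega_{il}$. Averaging over $l$ shows that $G_i$ fails. Hence, on $G_i\cap G_j$, each of $V_i$ and $V_j$ vanishes at some time in $W_n$, and index $4$ is active for the pair $(i,j)$. If the second integral is at least $2K$, index $1$ is active by the same argument. Lemma~\ref{contraction} gives
\begin{equation}\label{onestep}
D_{ij}(T)\le\big(1-\gamma\mathbf 1_{A\cap G_i\cap G_j}\big)D_{ij}(0)+2C_\ell\,\omega_{ij}.
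\end{equation}

\step{STEP 2: PROOF OF (a).}
By \eqref{drifts}, from any initial state, $\E\int_0^t\lambda pq$ is at most $\nu\E\int_0^tw+K$ and at most $\mu\E\int_0^tr+K$. As $w\le K-s$ and $w+r\le s$,
\[
\E\int_0^t\lambda pq\,du\le t\min\Big(\nu(K-s),\frac{\nu\mu}{\nu+\mu}s\Big)+K.
\]
Since $\rho<1$, this minimum is equivalent to $\rho\lambda$. Take $t=\ell-4$, the length of a window. We have $q(1-pq)\ge q_0(1-pq-\ind{q<q_0})$. By Lemma~\ref{qzero}, the conditional mean of $I(W_n)$ given the past at the start of $W_n$ is at least $q_0((1-\rho)t-1/c)-o(1)$, uniformly in the state.

Let $\delta=q_0(1-\rho)/4$. Fix $\ell$ so large that $q_0((1-\rho)t-1/c)>2\delta t$ and $c\delta t>4$. As $I(W_n)\le t$, the event $\{I(W_n)\ge\delta t\}$ has conditional probability at least $\delta$. Thus $\P(A\cap G_i\cap G_j\mid\mathcal F_0)\ge\delta^3/2$ for $N$ large. Stationarity, \eqref{noise} and \eqref{onestep} give
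\[
\|D_{ij}\|_{L^4}\le(1-\gamma\delta^3/2)^{1/4}\|D_{ij}\|_{L^4}+C\sqrt K.
\]
This proves the first bound. The second follows from Jensen's inequality.

\step{STEP 3: PROOF OF (b).}
Taking expectations in \eqref{onestep} gives $\E(\bar D(0)\mathbf 1_A)=O(\sqrt K)$ for every fixed $\ell$. Along a subsequence, the pair formed by $\bar D(0)/K$ and the $1$-Lipschitz function $t\mapsto I([0,t])$ converges in distribution to some $(\hat D,\hat I)$. By the portmanteau theorem, for every $\ell$, we have $\hat D=0$ almost surely on the event that the increments of $\hat I$ over $W_1,W_2,W_3$ all exceed $5/c$.

The process $\hat I$ is nondecreasing, with stationary increments. By the ergodic theorem, $\hat I(t)/t$ converges to the conditional mean $\iota$ of $\hat I(1)$ given the invariant $\sigma$-field. On $\{\iota>0\}$ the preceding event occurs for $\ell$ large, and on $\{\iota=0\}$ we have $\hat I(1)=0$. Thus $\hat D\hat I(1)=0$ for every limit point, and $\E(\bar D(0)I([0,1]))=o(K)$. By stationarity and Lemma~\ref{contraction}(a),
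\[
\E\big(\bar D\,q(1-pq)\big)\le\E\big(\bar D(0)I([0,1])\big)+C\sqrt K=o(K).
\]
Now $v(1-p)=N^{-2}\sum_{i,j}V_j\ind{V_i=0}\le\bar D$, and similarly $h(1-q)\le\bar D$. Hence $m(1-pq)\le2\bar D$. Since $m\le K$ and $\P(q<q_0)\to0$, we get $\E(m(1-pq)^2)=o(K)$. The Cauchy--Schwarz inequality gives (b).
\end{proof}

\subsection{The throughput}
\begin{proposition}\label{fluid}
Both $\nu w/K$ and $\mu r/K$ converge in probability to $\theta$. In particular $a/K\to\theta$ and $\E(pq)\to\rho$.
\end{proposition}
\begin{proof}
The processes $w/K$ and $r/K$ have bounded drifts, and martingale parts with variance $O(t/(NK))$. Along a subsequence they converge, jointly with $K^{-1}\int_0^t\lambda pq$, to Lipschitz processes $\hat w$, $\hat r$ and $\int_0^t\hat J$. The pair $(\hat w,\hat r)$ is stationary, and for almost every $t$,
\[
\hat w'=\hat J-\nu\hat w,\qquad \hat r'=\nu\hat w-\mu\hat r,\qquad 0\le\hat J\le c.
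\]
Let $\hat v=\sigma-\hat w-\hat r$ and $\hat h=1-\sigma-\hat w$. Proposition~\ref{close}(b) gives $\min(\hat v,\hat h)(c-\hat J)=0$ almost everywhere.

Consider the times at which $\nu\hat w<\theta$. At these times $\hat h>0$, by \eqref{theta}. If also $\hat v>0$, then $\hat J=c\ge\theta$. At almost every such time with $\hat v=0$ we have $\hat v'=0$, so that $\hat J=\mu\hat r=\mu(\sigma-\hat w)\ge\theta$, again by \eqref{theta}. It follows that $(\theta-\nu\hat w(t))^+\le\theta e^{-\nu t}$, and stationarity gives $\nu\hat w\ge\theta$.

On the other hand, $a\le\lambda$, $a\le\nu(K-s)$ and $a/\nu+a/\mu\le s$, so $\E(\nu\hat w)\le\theta$. Thus $\nu\hat w=\theta$. The equation for $\hat r$ and stationarity then give $\mu\hat r=\theta$.
\end{proof}

\section{Convergence to the asymptotic process}\label{Sconv}
In this section we assume \eqref{scaling} and $\rho<1$.

\subsection{Available cars and free spaces}
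The quantity
\[
U=vq(1-p)+hp(1-q)
\]
controls how many cars can be available while some stations are empty, and the same for spaces.

\begin{lemma}\label{variance}
We have $\E(U)\le C$. If $\E(v+h)$ is bounded, then $\E(U)\to2\rho$.
\end{lemma}
\begin{proof}
A transition changes at most one $V_i$. A change of $\pm1$ adds $\pm2(V_i-v)/N+(1-1/N)/N$ to $\av{(V-v)^2}$. Since $\av{(V-v)\ind{V>0}}=v(1-p)$,
\[
\cL\av{(V-v)^2}=2\mu\av{(V-v)(R-r)}-2\lambda vq(1-p)+(1-1/N)(\mu r+\lambda pq).
\]
Add the analogous identity for $H$ and take expectations. This gives
\[
\lambda\E(U)=2(1-1/N)a+\mu\E\av{(V-v)(R-r)}+\nu\E\av{(H-h)(V^r-w)}.
\]
By Proposition~\ref{close}(a), the last two terms are $O(K)$. The same proposition and H\"older's inequality give
\[
\E\av{|V-v|\,|R-r|}\le\big(\E\av{|V-v|}\big)^{1/2}\big(\E\av{|V-v|\,|R-r|^2}\big)^{1/2}\le C(\E v)^{1/2}K^{3/4},
\]
and likewise for $H$. So both terms are $o(K)$ when $\E(v+h)$ is bounded. Finally $a/\lambda\to\rho$.
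\end{proof}

Let $x_b$ be the zero of $z\mapsto b-\mu z+\nu z^-$. It equals $b/\mu$ if $b\ge0$, and $b/(\mu+\nu)$ otherwise.

\begin{proposition}[Tightness]\label{tight}
If $\sigma=\sigma_*$, then $\E(m)\le C$ and $\E|x-x_b|\le C(1+\eps)$. Moreover, for all $n\ge0$,
\begin{equation}\label{tail}
\E\big((m-n)^+\big)\le C\,\E\big(U\ind{m>n}\big)+C/N.
\end{equation}
\end{proposition}
\begin{proof}
Let $a_0=\nu(K-s)$, so that $\nu w\le a_0$ and $a_0/\lambda\to\rho$. Let $\zeta=(\mu r-a_0)^+$. By \eqref{drifts} and \eqref{taylor}, $\cL(\zeta^2)\le-2\mu\zeta^2+CK/N$, and so $\E(\zeta^2)\le CK/N$. Next,
\[
\cL m\le\max(\cL v,\cL h)\le a_0+\zeta-\lambda pq.
\]
Apply \eqref{taylor} to $((m-n)^+)^2$, take expectations and divide by $2\lambda$. We obtain
\[
\frac{1-\rho}{2}\,\E\big((m-n)^+\big)\le\E\Big((m-n)^+\Big(\frac\zeta\lambda+1-pq\Big)\Big)+\frac CN.
\]
We have $\zeta/\lambda\le(1-\rho)/4+C\zeta^2/K^2$, and $\E(m\zeta^2)/K^2\le C/N$ because $m\le K$. By \eqref{idle},
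\[
(m-n)^+(1-pq)\le q_0^{-1}U\ind{m>n}+m\ind{q<q_0}.
\]
With Lemma~\ref{qzero}, these bounds give
\[
\E\big((m-n)^+\big)\le C\,\E\big(U\ind{m>n}\big)+C(1+\E m)/N.
\]
The case $n=0$ and Lemma~\ref{variance} show that $\E(m)\le C$, and \eqref{tail} follows.

Finally, let $f(z)=(\eps^2+(z-x_b)^2)^{1/2}$, for which $|f'|\le1$ and $|f''|\le1/\eps$. By \eqref{driftx}, $\cL x=(b-\mu x+\nu x^-)+\nu m$. The term in parentheses vanishes at $x_b$ and has slope at most $-\mu$. Its product with $f'(x)$ is therefore at most $-\mu(x-x_b)^2/f(x)\le-\mu(|x-x_b|-\eps)$. By \eqref{taylor},
\[
0=\E\big(\cL(f(x))\big)\le-\mu\E|x-x_b|+\nu\E(m)+C\eps.\qedhere
\]
\end{proof}

\subsection{The fast time scale}
\begin{proposition}[Averaging]\label{averaging}\mbox{}

{\rm(a)} If $|x|\to\infty$ in probability, then \eqref{twophase} holds.

{\rm(b)} If $b$ and $\eps$ are bounded, then \eqref{geo} holds and $\E|h-\bar h(x)|\to0$.
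\end{proposition}
\begin{proof}
It is enough to show that every subsequence has a further subsequence along which the statements hold.

\step{STEP 1: THE LIMITING EQUATION.}
View $\Gamma$ as a probability on the compact space $(\N\cup\{\infty\})^2$. Let $f(k,l)$ depend only on $(k\wedge n,l\wedge n)$, for some $n$. Such functions are dense among the continuous ones. The process $t\mapsto\Gamma(t/\lambda)(f)$ has a bounded drift and a martingale part with variance $O(t/N)$. Reservations with $i=j$ contribute $O(1/N)$ to the drift. By Propositions~\ref{close}(a) and~\ref{fluid},
\[
\E\av{|\mu R/\lambda-\rho|+|\nu V^r/\lambda-\rho|}\to0.
\]
Hence, along a subsequence, $(\Gamma(t/\lambda))$ converges in distribution to a continuous stationary process $(\tilde\Gamma(t))$ which satisfies
\begin{multline}\label{fast}
\frac{d}{dt}\tilde\Gamma(t)(f)=\int\Big[\rho\big(f(k+1,l)+f(k,l+1)-2f(k,l)\big)
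+\tilde q(t)\ind{k>0}\big(f(k-1,l)-f(k,l)\big)\\
+\tilde p(t)\ind{l>0}\big(f(k,l-1)-f(k,l)\big)\Big]d\tilde\Gamma(t).
\end{multline}
Here $\tilde p=\tilde\Gamma(k>0)$ and $\tilde q=\tilde\Gamma(l>0)$.

By bounded convergence, \eqref{fast} extends to all bounded $f$. For a given path $(\tilde p,\tilde q)$, it is a forward Kolmogorov equation with bounded rates. So $\tilde\Gamma(t)$ is the law at time $t$ of two queues started from $\tilde\Gamma(0)$ and evolving independently. They have arrival rate $\rho$ and service rates $\tilde q(t)$ and $\tilde p(t)$, and the value $\infty$ is absorbing. Each dominates an initially empty $M/M/1$ queue with rates $\rho$ and $1$. Letting $t\to\infty$ and using stationarity, then Proposition~\ref{fluid}, we get
\begin{equation}\label{lower}
\tilde p\ge\rho\ \text{ and }\ \tilde q\ge\rho\ \text{ almost surely},\qquad \E(\tilde p\tilde q)=\rho.
\end{equation}

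\step{STEP 2: PROOF OF (a).}
On $\{x>0\}$ we have $q(1-p)\le U/|x|$, and on $\{x<0\}$ we have $p(1-q)\le U/|x|$. By Lemma~\ref{variance} and \eqref{lower}, $(1-p)\ind{x>0}+(1-q)\ind{x<0}$ tends to $0$ in probability. Thus $\max(\tilde p,\tilde q)=1$, and so $\tilde p\tilde q\ge\rho$. By \eqref{lower} there is equality. Hence $pq\to\rho$ in probability, which proves (a).

\step{STEP 3: THE LIMIT IS A PRODUCT OF GEOMETRIC LAWS.}
From now on $b$ and $\eps$ are bounded, so $\sigma=\sigma_*$. By Proposition~\ref{tight}, $\E(v+h)=\E(|x|+2m)$ is bounded. We may assume that $(v(0),h(0))$ converges, jointly with the process of Step~1, to a finite pair $(v^*,h^*)$. Define the tails and the means
\[
v_n=\tilde\Gamma(k\ge n),\qquad h_n=\tilde\Gamma(l\ge n),\qquad \tilde v=\sum_{n\ge1}v_n,\qquad \tilde h=\sum_{n\ge1}h_n.
\]
By Fatou's lemma, $\tilde v(0)\le v^*$ and $\tilde h(0)\le h^*$. For $n\ge1$, \eqref{fast} gives
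\[
v_n'=\rho(v_{n-1}-v_n)-\tilde q(v_n-v_{n+1}),\qquad h_n'=\rho(h_{n-1}-h_n)-\tilde p(h_n-h_{n+1}).
\]
Both $\tilde v$ and $\tilde h$ have derivative $\rho-\tilde p\tilde q$, so $z=\tilde v-\tilde h$ does not depend on time. Let $p_*=\bar p(z)$ and $q_*=\bar q(z)$. Put $\varphi_n=v_n-p_*^n$ and $\psi_n=q_*^n-h_n$, so that $\varphi_0=\psi_0=0$. Using $p_*q_*=\rho$, $\tilde p=v_1$ and $\tilde q=h_1$, we find
\begin{align*}
\varphi_n'&=\rho(\varphi_{n-1}-\varphi_n)-\tilde q\,(\varphi_n-\varphi_{n+1})+(p_*^n-p_*^{n+1})\psi_1,\\
\psi_n'&=\rho(\psi_{n-1}-\psi_n)-p_*(\psi_n-\psi_{n+1})+(h_n-h_{n+1})\varphi_1.
\end{align*}
Regard $(\varphi,\psi)$ as a signed measure on two copies of $\{1,2,\dots\}$. Its $\ell^1$ norm is locally bounded in time, and its total mass is $0$ by \eqref{bars}.

The last display is the forward equation of the following time-dependent chain with bounded rates. In both copies the chain moves up at rate $\rho$. From $n\ge2$, it moves down at rate $\tilde q$ in the first copy and at rate $p_*$ in the second. From site $1$ of the first copy, it jumps to site $n$ of the second at rate $h_n-h_{n+1}$; these rates add up to $\tilde q$. From site $1$ of the second copy, it jumps to site $n$ of the first at rate $p_*^n-p_*^{n+1}$; these rates add up to $p_*$.

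From any starting point, the law of this chain at time $1$ charges all sufficiently large sites of the first copy. A nonzero signed measure with mass $0$ has atoms of both signs, so its $\ell^1$ norm strictly decreases between times $0$ and $1$. But the norm of $(\varphi,\psi)$ at time $t$ is a fixed measurable function of $\tilde\Gamma(t)$, so its law does not depend on $t$. Therefore $\varphi=\psi=0$ almost surely.

The service rates in \eqref{fast} are thus the constants $q_*,p_*>\rho$. Hence $\tilde\Gamma(t)$ converges to $\Geo(p_*)\otimes\Geo(q_*)$ as $t\to\infty$. The distance between these two measures is stationary, so they are equal at all times.

\step{STEP 4: NO MASS ESCAPES.}
The variable $U$ converges in distribution to
\[
U^*=v^*q_*(1-p_*)+h^*p_*(1-q_*)=2\rho+(v^*-\tilde v)q_*(1-p_*)+(h^*-\tilde h)p_*(1-q_*).
\]
By Lemma~\ref{variance} and Fatou's lemma, $\E(U^*)\le2\rho$. Hence $v^*=\tilde v$, $h^*=\tilde h$ and $U^*=2\rho$. It follows that $(\Gamma,x,h)$ converges in distribution to $(\Geo(p_*)\otimes\Geo(q_*),\,z,\,\bar h(z))$. This gives \eqref{geo}, by Scheff\'e's lemma, and shows that $h-\bar h(x)\to0$ in probability.

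The nonnegative variable $U$ tends to $2\rho$ in probability, and so does its mean. It therefore converges in $L^1$. By \eqref{bars}, $\min(\bar v,\bar h)\le n_0:=\sqrt\rho/(1-\sqrt\rho)$, so $\P(m>n_0+1)\to0$. Then \eqref{tail} gives $\E((m-n_0-1)^+)\to0$. As $|h-\bar h(x)|\le m+n_0$, we conclude that $\E|h-\bar h(x)|\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{diffusion}}
We use the martingale central limit theorem in the following form \cite[Theorem~7.1.4]{EK}. Suppose that martingales starting from $0$ have jumps bounded by constants tending to $0$, and continuous predictable quadratic variations which converge in probability to $\varsigma t$ for each $t$. Then they converge in distribution to $\sqrt\varsigma B$.

By \eqref{driftx},
\[
x(t)=x(0)+\int_0^t(b-\mu x+\nu h)\,du+\cM(t).
\]
The martingale $\cM$ has jumps of size $1/N$ and predictable quadratic variation $N^{-1}\int_0^t(\mu r+\nu w)du$. By Proposition~\ref{fluid}, this variation is $\eps^2(2\theta_*t+o(1))$ in probability.

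In case (a), $x(0)$ is tight by Proposition~\ref{tight}, and $\cM$ converges to $\sqrt{2\theta_*\kappa}\,B$. The same convergence holds conditionally on events of $\mathcal F_0$ whose probabilities stay away from $0$. So in any joint limit, $B$ is independent of the initial value. By Proposition~\ref{averaging}(b) and stationarity, $h$ can be replaced by $\bar h(x)$ in the integral, with an error which vanishes in $L^1$ uniformly on bounded intervals. The resulting drift is Lipschitz, so the solution depends continuously on the initial value and on the driving path. Every limit point of $(x(t))$ thus solves \eqref{sde1}, and it is stationary. This determines its law. Statement \eqref{geo} is part of Proposition~\ref{averaging}(b).

In case (b), divide the equation by $\eps$. By Proposition~\ref{tight}, $x(0)/\eps$ is tight, and $h/\eps-(x/\eps)^-=m/\eps$ tends to $0$ in $L^1$. The same argument gives convergence to the stationary solution of \eqref{sde2}. Its law has no atom at $0$, so $|x|\to\infty$ in probability, and Proposition~\ref{averaging}(a) gives \eqref{twophase}. \qed

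\begin{remark}
The randomness of the limit does not come only from the initial condition. Take case (a) with $\kappa>0$, and fix $t>0$. The quantity
\[
|p(t)-\bar p(x(t))|+\int_0^t\big(|h-\bar h(x)|+|(\mu r+\nu w)/K-2\theta_*|\big)du
\]
tends to $0$ in mean. By Markov's inequality, one can choose deterministic initial states from which this is still true and for which $x(0)$ is bounded. Along a subsequence where $x(0)$ converges, the proof above shows that $p(t)$ converges in distribution to $\bar p(\xi(t))$, with $\xi(0)$ deterministic. This limit is not constant, since $\xi(t)$ has a density by Girsanov's theorem. So the finite-horizon convergence of \cite[Theorem~2]{FM} does not extend to $K$ of order $N$ either.
\end{remark}

\section{Comparison with the mean-field equilibrium}\label{Sequil}
Let $\pi$ be a law for the state of one station, and put $p_\pi=\pi(V>0)$ and $q_\pi=\pi(H>0)$. As in \cite[Section~5]{FM}, $\pi$ is an \emph{equilibrium} if it is invariant for the rates \eqref{cycle} with $(p,q)=(p_\pi,q_\pi)$, and if $\E_\pi(R+V+V^r)=s$. The mean-field flow preserves the compact convex set of laws with this mean and with $\E_\pi(R^r)=\E_\pi(V^r)$, so an equilibrium exists by Brouwer's theorem. We do not need uniqueness. For each $N$, fix any equilibrium $\pi$, and define the steady-state error
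\[
\mathcal E_N=\E\big(|p-p_\pi|+|q-q_\pi|\big).
\]

\begin{theorem}[Range of the mean-field approximation]\label{range}
Let $\nu,\mu>0$ be fixed and assume \eqref{scaling}. Then $\mathcal E_N\to0$ if and only if
\[
\rho=1\qquad\text{or}\qquad K/N=o\big(1+(s-\sigma_*K)^2\big).
\]
\end{theorem}

\begin{corollary}[Optimal fleet size]\label{optimal}
Suppose that $K\to\infty$ and $\lambda/K\to c>\theta_*$. For each $N$, let $M$ maximize over $\{1,\dots,NK-1\}$ either the throughput $a$ or its mean-field value $a_\pi=\lambda p_\pi q_\pi$. Then $\mathcal E_N\to0$ if and only if $K=o(N)$.
\end{corollary}

In the corollary, an invariant distribution and an equilibrium are fixed for each $M$. Steps 1 to 3 below prove the theorem, and Step 4 proves the corollary.

\step{STEP 1: TWO INEQUALITIES FOR THE EQUILIBRIUM.}
Under $\pi$, the five moves in \eqref{cycle} have the same mean rate $a_\pi$. The means $v_\pi$ and $h_\pi$ of $V$ and $H$ therefore satisfy
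\begin{equation}\label{means}
v_\pi=s-a_\pi\Big(\frac1\nu+\frac1\mu\Big),\qquad h_\pi=K-s-\frac{a_\pi}\nu,\qquad b=\mu v_\pi-(\mu+\nu)h_\pi.
\end{equation}
If $a_\pi$ were $0$, then $v_\pi$ and $h_\pi$ would be positive, and so would $p_\pi$ and $q_\pi$, a contradiction. Thus the station is an irreducible closed Jackson network, and $\pi$ has the product form recalled in \cite[Section~5]{FM}.

Let $Y=R^r+R+V^r$. Its mean is $\tau=a_\pi/\theta_*=K-v_\pi-h_\pi$. Summing the product form over the three components of $Y$ gives
\[
\pi(k,l):=\pi(V=k,H=l)\ \propto\ p_\pi^k\,q_\pi^l\,\frac{\tau^{K-k-l}}{(K-k-l)!},\qquad k+l\le K.
\]
Consequently
\begin{equation}\label{ratio}
\pi(k+1,l)=p_\pi\frac{K-k-l}{\tau}\,\pi(k,l),\qquad \pi(k,l+1)=q_\pi\frac{K-k-l}{\tau}\,\pi(k,l).
\end{equation}
Multiplying the first identity by $k+1$ and summing gives $v_\pi=p_\pi\E_\pi((V+1)Y)/\tau$. Given $Y$, the law of $V$ is proportional to $(p_\pi/q_\pi)^k$ on $\{0,\dots,K-Y\}$. Its mean is nonincreasing in $Y$, so $\E_\pi((V+1)Y)\le(v_\pi+1)\tau$. The same argument applies to $H$, and thus
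\begin{equation}\label{pv}
p_\pi\ge\frac{v_\pi}{1+v_\pi},\qquad q_\pi\ge\frac{h_\pi}{1+h_\pi}.
\end{equation}

\step{STEP 2: LIMIT OF THE EQUILIBRIUM.}
By \eqref{means} and $a_\pi\le\lambda$, every limit point of $a_\pi/K$ is at most $\theta$. Suppose that one of them is smaller. Then $v_\pi$ and $h_\pi$ tend to infinity along the corresponding subsequence. By \eqref{pv} this limit point equals $c$, which contradicts $c\ge\theta$. Hence $p_\pi q_\pi\to\rho$.

Now let $\rho<1$. If $b\to+\infty$, then $v_\pi\to\infty$ by \eqref{means}, and $(p_\pi,q_\pi)\to(1,\rho)$ by \eqref{pv}. Similarly, $(p_\pi,q_\pi)\to(\rho,1)$ if $b\to-\infty$.

Suppose that $b\to\beta\in\R$. By \eqref{pv}, $\min(v_\pi,h_\pi)$ is bounded, and then both means are bounded by \eqref{means}. So the laws of $(V,H)$ are tight, and $\tau/K\to1$. Take a subsequence along which these laws converge and $(p_\pi,q_\pi)\to(p',q')$. By \eqref{ratio}, the limiting law is proportional to $(p')^k(q')^l$. Thus $p',q'<1$, and this law is $\Geo(p')\otimes\Geo(q')$. The ratios in \eqref{ratio} are then bounded by a constant smaller than $1$, so the means converge as well. If $z=\lim(v_\pi-h_\pi)$, then $(p',q')=(\bar p(z),\bar q(z))$. By \eqref{means}, $z$ is the unique zero $z_\beta$ of $\beta-\mu z+\nu\bar h(z)$. We conclude that $(p_\pi,q_\pi)\to(\bar p(z_\beta),\bar q(z_\beta))$.

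\step{STEP 3: THE CRITERION.}
If $\rho=1$, then $\E(pq)\to1$ and $p_\pi q_\pi\to1$, so $\mathcal E_N\to0$. Let $\rho<1$. The condition of the theorem is then equivalent to $\eps/(1+|b|)\to0$. Every subsequence has a further subsequence of one of the following four types.
\begin{itemize}
\item[-] \emph{$|b|/(1+\eps)\to\infty$, and $b$ has a constant sign.} If $\sigma=\sigma_*$, Proposition~\ref{tight} gives $x/x_b\to1$ in probability. If $\sigma\ne\sigma_*$, then $|b|$ is of order $K$. Since $\theta<c$, Proposition~\ref{fluid} and \eqref{theta} show that $m$ and $\mu r-\nu w$ are $o(K)$ in probability. So $x/x_b\to1$ again, by \eqref{driftx}. In both cases, Proposition~\ref{averaging}(a) and Step~2 give $\mathcal E_N\to0$.
\item[-] \emph{$b\to\beta\in\R$ and $\eps\to0$.} By Theorem~\ref{diffusion}(a), $(p,q)\to(\bar p(z_\beta),\bar q(z_\beta))$ in probability. Step~2 gives $\mathcal E_N\to0$.
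\item[-] \emph{$b\to\beta\in\R$ and $\eps^2\to\kappa\in(0,\infty)$.} By Theorem~\ref{diffusion}(a), $p$ has a nonconstant limit in distribution. As $p_\pi$ is deterministic, $\liminf\mathcal E_N>0$.
\item[-] \emph{$\eps\to\infty$ and $b/\eps\to\beta\in\R$.} By Theorem~\ref{diffusion}(b), the limit of $p$ takes both values $1$ and $\rho$ with positive probability. Again $\liminf\mathcal E_N>0$.
\end{itemize}
The ratio $\eps/(1+|b|)$ tends to $0$ for the first two types, and stays away from $0$ for the last two. This proves Theorem~\ref{range}. \qed

\step{STEP 4: THE OPTIMAL FLEET SIZE.}
For every fleet size,
\[
a=\theta_*\big(K-\E(v+h)\big),\qquad b=\mu\E(v)-(\mu+\nu)\E(h),
\]
and the same identities hold for $a_\pi$, $v_\pi$ and $h_\pi$. For the fleet size $\lfloor\sigma_*NK\rfloor$ we have $b\to0$. In that case Proposition~\ref{tight} gives $\E(v+h)\le C(1+\eps)$, and Step~2 gives $v_\pi+h_\pi\le C$. A maximizer of $a$ inherits the first bound, and a maximizer of $a_\pi$ inherits the second. For either maximizer,
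\[
|b|\le C(1+\eps)=o(K).
\]
So \eqref{scaling} holds with $\sigma=\sigma_*$, and $\rho=\theta_*/c<1$. The same bound shows that $\eps/(1+|b|)\to0$ if and only if $\eps\to0$. Corollary~\ref{optimal} now follows from Theorem~\ref{range}. \qed

\end{document}
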